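# Sample Complexity of Single-Trajectory System Identification under Martingale and Rank-Deficient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a linear dynamical system from one trajectory is a basic problem in learning from dependent data. However, existing guarantees depend on how fast the state grows and on how well conditioned its covariance is. They are quadratic in the dimension $d$ for marginally stable systems, and they do not cover all explosive ones. We remove this dependence by normalizing each Fourier coefficient of the trajectory separately, and treat two settings. When the noise excites every state and has known covariance, we show that *every* matrix $A$ can be learned from $T$ steps with operator-norm error $O\big((1+\|A\|)^2\sqrt{d\log T/T}\big)$. The noise may be any conditionally sub-Gaussian martingale difference sequence, and for bounded $\|A\|$ the rate is minimax optimal up to $\sqrt{\log T}$. When the noise enters at one end of a Jordan chain with eigenvalue $\lambda$, we answer two open questions of Tsiamis and Pappas. The sample complexity is $\tilde\Theta(d^2)$ for $\lambda=1$, and it is $(1+\lambda-\lambda^2)^{2d}$ up to polynomial factors for $0<\lambda<1$.

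## I. Introduction

Models for control and forecasting are often fit to a single run of a plant that cannot be reset. The signals driving such a plant are seldom Gaussian: test inputs are commonly binary, and the law of a disturbance may depend on the past. They also seldom reach every state. A force, for example, affects a position only through a chain of integrators.

We study both effects for the fully observed linear system

$$x_{t+1}=Ax_t+Bw_t,\qquad t\ge0, \tag{1}$$

with state $x_t\in\mathbb R^d$ and unobserved noise $w_t\in\mathbb R^r$, $r\le d$. The learner sees $x_0,\dots,x_T$ and estimates $A$ in operator norm. Each step reveals $d$ numbers, so one may hope that about $d$ steps suffice. We ask:

- If the noise reaches every state but is only a martingale difference sequence, do $\tilde O(d)$ steps suffice for every bounded $A$?
- If the noise enters at the end of a Jordan chain, is the number of steps needed polynomial or exponential in $d$?

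### A. Related Work

**Directly Excited Systems:** Least squares is well understood for strictly stable systems [7]; see the survey [4]. For spectral radius at most one, the bound of Simchowitz et al. [1] contains the log-determinant of a Gramian. Combined with the growth estimate in [3, Lemma 1], it gives error $O(\sqrt{d^2\log T/T})$ uniformly over such systems of bounded norm. This is the best published uniform bound we know, while the lower bound in [1] is $\sqrt{d/T}$. The role of dimension for non-diagonalizable systems is also examined in [9]. Explosive systems are treated in [2], [5] under the condition that explosive eigenvalues have geometric multiplicity one. Without it, least squares can be inconsistent [2], [6]. Recent likelihood and score-based estimators for non-Gaussian noise have single-trajectory guarantees under stability [10].

**Indirectly Excited Systems:** Tsiamis and Pappas [3] showed that weakly coupled chains need exponentially many samples. For the Jordan block with unit coupling, excited at its last state, they posed two open problems [3, Section 6]. The first is to prove or disprove an exponential lower bound for $0<\lambda<1$. The second is to prove or disprove a polynomial upper bound for $\lambda=1$. Exponentially ill-conditioned Gramians are familiar from network control [17], [18], and our answer to the first problem is an elementary calculation with Laguerre filters [19]. The second requires more work.

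**Related Techniques:** Our estimator is a form of two-sided autoregression, which gives exact tests for Gaussian time series through conditional independence [11], [12]. That independence fails for the noise considered here. The rational transient term in the Fourier transform of a trajectory is due to Pintelon et al. [13]. Rescaling each data source by its own covariance before averaging is a device from multi-task representation learning [14]; our sources are frequencies. Combining truncation with a combinatorial bound to control a smallest singular value appears, for independent data, in [15].

### B. Contribution

We prove an excitation bound that holds for every pair $(A,B)$ and every initial state (Theorem 1). The bound and its proof give the following.

- For $B=I$, one block of an inverse sample covariance matrix estimates $A$ with error
$$O\Big((1+\|A\|)^2\sqrt{d\log T/T}\Big).$$
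There is no condition on the spectrum of $A$. The noise need not be independent over time or have a density (Theorem 2).
- For the chain of $d$ integrators, least squares succeeds after $O(d^2\log d)$ steps, and $\Omega(d^2/\log d)$ steps are necessary. For $0<\lambda<1$ the sample complexity is exponential, and we determine its exact base (Theorem 3).

The analysis must deal with two obstacles.

- The sample covariance can have an exponentially large condition number, which makes a net over directions too expensive. We instead cover the *normalized* frequency responses. Their entropy is $O(d\log T)$ regardless of conditioning.
- Fourier coefficients of martingale noise are dependent. We control their quadratic forms by extending the Gaussian comparison behind the Hanson–Wright inequality [16].

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $^*$ is the conjugate transpose. Integrals over the unit circle $\mathbb T$ use the uniform probability measure. We set $\psi(s)=s/(1+s)$. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants unless stated otherwise.

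## II. Problem Formulation

### A. System and Data Assumptions

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $w_t$ is $\mathcal F_{t+1}$-measurable and, for some $\sigma\ge1$ and all $v\in\mathbb R^r$,

$$\mathbb E[e^{v^\top w_t}\mid\mathcal F_t]\le e^{\sigma^2\|v\|^2/2},\qquad \mathbb E[w_tw_t^\top\mid\mathcal F_t]=I.$$

The matrices $A,B$ are deterministic. The initial state is unrestricted, and may even depend on future noise. Observed white inputs fit this model once they are appended to the state. For $T\ge3$ and $\delta\in(0,1)$ we write

$$n=T-1,\qquad D=d\log T+\log(1/\delta),\qquad K=C_0\sigma^4D,$$

where $C_0$ is a sufficiently large universal constant.

### B. Identification Objective

In the directly excited setting we take $B=I$ and seek an error bound valid for all $A$. A known invertible noise covariance reduces to this case by a change of coordinates.

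In the indirectly excited setting we consider

$$x_{t+1}=Ax_t+e_d(bg_t+w_t),\qquad x_0=0. \tag{2}$$

Here $b\ge0$, all $g_t,w_t$ are independent $\mathcal N(0,1)$ variables, and the inputs $g_t$ are observed. The instance of interest is $A=J_\lambda$, which has $\lambda$ on the diagonal and ones on the superdiagonal. The example in [3] is the case $b=50$, after rescaling the state. To exclude a learner that simply guesses $J_\lambda$, we require its answers to be reliable on other systems too.

**Definition 1.** Fix $\varepsilon\in(0,1]$. A procedure, which may abstain, *learns $J_\lambda$* from $T$ steps of (2) if:

1. for every $A$, it returns an estimate with error above $\varepsilon$ with probability at most $1/4$;
2. for $A=J_\lambda$, it returns an estimate with error at most $\varepsilon$ with probability at least $3/4$.

Let $T_\star$ be the least $T$ for which such a procedure exists.

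### C. Algorithm Description

> **Algorithm 1: Inverse covariance of three consecutive states**
>
> 1. Stack $\xi_t=(x_t,x_{t+1},x_{t+2})\in\mathbb R^{3d}$ and form $S=\frac1n\sum_{t<n}\xi_t\xi_t^\top$.
> 2. Partition $S^{-1}$ into $d\times d$ blocks and return $\hat A=-(S^{-1})_{21}$. Return $0$ if $S$ is singular.

To motivate this estimator, let $B=I$ and define

$$s_t=w_t-A^\top w_{t+1}=Q\xi_t,\qquad Q=\begin{bmatrix}-A&I+A^\top A&-A^\top\end{bmatrix}. \tag{3}$$

For deterministic $x_0$ we have $\mathbb E[\xi_ts_t^\top]=\Pi$, where $\Pi=\begin{bmatrix}0&I&0\end{bmatrix}^\top$. This suggests $SQ^\top\approx\Pi$, so that the middle block row of $S^{-1}$ is close to $Q$. The matrix $S$ itself need not concentrate, so we prove the approximation after multiplying by $S^{-1/2}$.

For (2) we use least squares together with its usual confidence radius.

> **Algorithm 2: Least squares with a certificate**
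>
> 1. Set $\tilde x_t=(x_t,g_t)$ and $G=\sum_{t<T}\tilde x_t\tilde x_t^\top$.
> 2. If $\varepsilon^2\lambda_{\min}(G)<2\log\det(I+G)+10$, abstain.
> 3. Otherwise regress $x_{t+1}$ on $\tilde x_t$ and return the coefficient of $x_t$.

### D. Excitation Guarantees

Both algorithms need the data to have energy in every direction. The next result shows that a direction has little energy only if its transfer function is small at almost all frequencies.

**Theorem 1 (Excitation).** *Let Assumption 1 hold and $n\ge6K$. For every $A$ and $B$, with probability at least $1-\delta$, all $u\in\mathbb R^d$ satisfy*

$$\sum_{t<n}(u^\top x_t)^2<\frac K2\quad\Longrightarrow\quad\int_{\mathbb T}\psi\big(\|u^\top(zI-A)^{-1}B\|^2\big)\le\frac{2K}n.$$

The burn-in involves no mixing time, controllability index or Gramian.

## III. Sample Complexity Analysis

### A. Directly Excited

**Theorem 2.** *Let Assumption 1 hold, $B=I$ and $n\ge6K$. For every $A\in\mathbb R^{d\times d}$, with probability at least $1-\delta$, Algorithm 1 satisfies*

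$$\|\hat A-A\|\le10(1+\|A\|)^2\sqrt{\frac Kn}\lesssim\sigma^2(1+\|A\|)^2\sqrt{\frac{d\log T+\log(1/\delta)}T}.$$

For bounded $\|A\|$ and $\sigma$, accuracy $\varepsilon\le1/2$ is therefore reached after $O\big((d\log(d/\varepsilon)+\log(1/\delta))/\varepsilon^2\big)$ steps. This is optimal up to the logarithm. Indeed, by [1, Theorem 2.3], for $d\ge2$, $\delta<1/4$ and small $\varepsilon$, every estimator needs $\Omega((d+\log(1/\delta))/\varepsilon^2)$ steps, even if $2A$ is orthogonal and the noise is Gaussian.

For marginally stable systems, Theorem 2 saves a factor $d$ in sample size over [1], [3]. It also covers systems such as $A=2I$, where least squares is inconsistent.

Some knowledge of the noise covariance is necessary at this level of generality. The scalar Gaussian system with $A=2$, $B=1$ and $x_0=-\sum_{t\ge0}2^{-t-1}w_t$ has the same law as the stationary system with $A=B=1/2$.

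### B. Not Directly Excited

**Theorem 3.** *Fix $b\ge0$, $\varepsilon\in(0,1]$ and $\lambda\in(0,1]$, and let $\kappa=1+\lambda-\lambda^2$. There are $c,C>0$, depending only on $(b,\varepsilon,\lambda)$, such that for all sufficiently large $d$,*

$$\begin{aligned}
c\,\kappa^{2d}/d&\le T_\star\le C\,d^4\kappa^{2d}&&\text{if }0<\lambda<1,\\
c\,d^2/\log d&\le T_\star\le C\,d^2\log d&&\text{if }\lambda=1.
\end{aligned}$$

*Algorithm 2 learns $J_\lambda$ for every $T$ at least as large as the stated upper bound.*

Both questions of [3] thus have affirmative answers, and ordinary least squares attains the polynomial bound. The lower bounds compare $J_\lambda$ with a single matrix at distance $3\varepsilon$. They therefore also hold for the minimax sample complexity of any class containing that pair. For $\lambda<1$ the second matrix is stable, as the classes in [3] require. We make no such claim for $\lambda=1$.

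## IV. Conclusion

Every bounded linear system with known, well-conditioned noise covariance can be identified from $\tilde O(d)$ steps under martingale noise. A chain of integrators excited at one end needs $\tilde\Theta(d^2)$ steps, and any fixed damping $0<\lambda<1$ makes this exponential. We do not know whether the logarithm in Theorem 2 is necessary, and a factor $\log^2d$ separates our bounds for the integrator chain. Our results assume exact state observations. Extending them to noisy measurements is a natural next step.

## V. Outline for Proofs of Theorems 1–3

We first define a success event. Call $\phi\in[0,2\pi)$ *admissible* if the grid $Z=\{z:z^n=e^{i\phi}\}$ contains no eigenvalue of $A$. All but finitely many $\phi$ are admissible; fix one. The transform

$$\hat f_z=n^{-1/2}\sum_{t<n}z^{-t}f_t,\qquad z\in Z,$$

is unitary, and $\sum_{z\in Z}z^j=0$ for $0<|j|<n$. Let $\bar w_z$ be the column vector $(\hat w_z,1)\in\mathbb C^{r+1}$.

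Let $\theta=(u,q)$, where $u=(u_0,u_1,u_2)\in\mathbb R^{3d}$ and $q$ is a complex polynomial of degree at most $d+2$. Thus $\theta$ ranges over a real vector space of dimension $5d+6$. Put $u(z)=u_0+zu_1+z^2u_2$ and define the row vector

$$y_z(\theta)=\Big(u(z)^\top(zI-A)^{-1}B,\ \ \frac{q(z)}{\det(zI-A)}\Big).$$

This is a deterministic, real-linear function of $\theta$. We normalize it at each frequency:

$$c_z=(1+\|y_z\|^2)^{-1/2},\qquad p_z=c_zy_z,\qquad m_z=\|p_z\|^2=1-c_z^2=\psi(\|y_z\|^2).$$

Let $P(\theta)=\sum_zm_z$. For two families of row vectors define

$$\Delta(p,p')=\sum_{z\in Z}p_z(\bar w_z\bar w_z^*-I)(p'_z)^*.$$

When $B=I$, let $L=1+\|A\|$. For a unit vector $v\in\mathbb R^d$ set $\gamma_z=(v^\top(I-zA^\top)/L,\ 0)$, so that $\|\gamma_z\|\le1$. Products of families are taken frequency by frequency.

The success event $\mathcal E_\phi$ requires (E1) below, and also (E2) and (E3) when $B=I$.

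- **(E1)** $|\Delta(p,p)|\le K/2$ for all $\theta$ with $P(\theta)\le K$.
- **(E2)** $|\Delta(p,c\gamma)|\le K/2$ and $|\Delta(m\gamma,m\gamma)|\le K/2$ for all such $\theta$ and all unit $v$.
- **(E3)** $\|w_0\|+\|w_n\|\le\sqrt K$.

Section VI collects the tools, Section VII shows that $\mathcal E_\phi$ is likely, and Section VIII derives the theorems.

## VI. Technical Preliminaries

### A. The Trajectory in the Frequency Domain

**Lemma 1.** *For every trajectory and every $u\in\mathbb R^{3d}$, there is a polynomial $q$ of degree at most $d+2$ such that $f_t=u^\top\xi_t$ satisfies $\hat f_z=y_z(u,q)\bar w_z$ for all $z\in Z$.*

*Proof.* The transform of $(x_{t+1})_{t<n}$ is $z\hat x_z+za$, where $a=(e^{-i\phi}x_n-x_0)/\sqrt n$. Hence (1) gives
$$\hat x_z=(zI-A)^{-1}(B\hat w_z-za).$$
Likewise, the transform of $(x_{t+2})_{t<n}$ is $z^2\hat x_z+z^2a+za'$ for a vector $a'$ that does not depend on $z$. So $\hat f_z$ equals $u(z)^\top\hat x_z$ plus a polynomial of degree at most two. The adjugate of $zI-A$ has degree at most $d-1$. The terms not involving $\hat w_z$ therefore sum to $q(z)/\det(zI-A)$ with $\deg q\le d+2$. ∎

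The polynomial $q$ is random and may be very large. This is harmless because the success event is uniform in $q$.

### B. Covering Normalized Vectors

**Lemma 2.** *Let $Y_1,\dots,Y_n:\mathbb R^k\to\mathbb R^N\setminus\{0\}$ be affine, and let $\eta\in(0,1]$. There is a set $\Theta_0$ of at most $(CnN^3/\eta)^k$ points such that every $\theta\in\mathbb R^k$ has a representative $\theta_0\in\Theta_0$ with*

$$\max_j\left\|\frac{Y_j(\theta)}{\|Y_j(\theta)\|}-\frac{Y_j(\theta_0)}{\|Y_j(\theta_0)\|}\right\|\le\eta.$$

*Proof.* Let $R=\lceil\sqrt N/\eta\rceil$. Consider the $M=nN^2(2R+1)$ affine functions

$$\theta\mapsto Y_j(\theta)_i-(l/R)\,Y_j(\theta)_{i'},\qquad j\le n,\quad i,i'\le N,\quad l\in\{-R,\dots,R\}.$$

Let $F(M,k)$ be the largest number of sign patterns in $\{-,0,+\}^M$ that $M$ affine functions on $\mathbb R^k$ can realize. A new hyperplane splits a cell only if it meets that cell, and then into at most three parts. Hence $F(M,k)\le F(M-1,k)+2F(M-1,k-1)$, and induction gives $F(M,k)\le(2M+1)^k$. Put one point of each realized pattern in $\Theta_0$.

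Suppose $\theta$ and $\theta_0$ share a pattern, and write $y=Y_j(\theta)$ and $y'=Y_j(\theta_0)$. The choices $l=0,\pm R$ show that their coordinates have the same signs and the same ordering by modulus. Let $i'$ be a common coordinate of largest modulus. The remaining choices give $|y_i/y_{i'}-y'_i/y'_{i'}|\le1/R$ for all $i$. Thus $y/|y_{i'}|$ and $y'/|y'_{i'}|$ are within $\eta$ of each other and have norm at least one. Projection onto the unit ball normalizes both and is a contraction. ∎

### C. Quadratic Forms in Martingale Noise

**Lemma 3.** *Let $\hat\Sigma=\frac1n\sum_{t<n}w_tw_t^\top$ and $1\le s\le n$.*

*(a) With probability at least $1-2\cdot9^de^{-s}$, we have $\|\hat\Sigma-I\|\le C\sigma^2\sqrt{s/n}$.*

*(b) Let $p,p'$ be deterministic, with $\|p_z\|,\|p'_z\|\le1$ and $\sum_z\|p_z\|^2\le P$. With probability at least $1-8e^{-s}$,*

$$|\Delta(p,p')|\le\sqrt{nP}\,\|\hat\Sigma-I\|+C\sigma^2(\sqrt{Ps}+s).$$

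*Proof.* (a) For a unit vector $v$, the variables $(v^\top w_t)^2-1$ are martingale differences, conditionally sub-exponential with parameter $C\sigma^2$. Apply Bernstein's inequality on a $1/4$-net of the sphere, which has at most $9^d$ points.

(b) Stack $w=(w_0,\dots,w_{n-1})$. First let $M$ be a real symmetric matrix whose diagonal $r\times r$ blocks vanish. Let $\tilde w\sim\mathcal N(0,\sigma^2I)$ be independent of the filtration. We claim that for all real $\tau$,

$$\mathbb E\,e^{\tau w^\top Mw}\le\mathbb E\,e^{\tau\tilde w^\top M\tilde w}.$$

To see this, replace $w_t$ by $\tilde w_t$ for $t=n-1,\dots,0$, in that order. At step $t$ the exponent is affine in $w_t$. Its coefficients depend only on $w_0,\dots,w_{t-1}$ and $\tilde w_{t+1},\dots,\tilde w_{n-1}$. After conditioning on $\mathcal F_t$ and these Gaussians, Assumption 1 shows that the replacement cannot decrease the expectation.

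Since $\operatorname{tr}M=0$, the Gaussian expectation is at most $\exp(2\tau^2\sigma^4\|M\|_F^2)$ whenever $|\tau|\sigma^2\|M\|\le1/4$. Chernoff's bound then gives, with probability at least $1-2e^{-s}$,

$$|w^\top Mw|\lesssim\sigma^2(\|M\|_F\sqrt s+\|M\|s). \tag{4}$$

Now write $p_z=(\alpha_z,\beta_z)$ and $p'_z=(\alpha'_z,\beta'_z)$, with scalar last entries. Expanding,

$$\Delta(p,p')=w^\top Nw-\sum_z\alpha_z(\alpha'_z)^*+h^\top w.$$

Here $N$ is unitarily similar to the block diagonal matrix with blocks $(\alpha'_z)^*\alpha_z$, so $\|N\|\le1$ and $\|N\|_F\le\sqrt P$. The complex vector $h$ collects the cross terms and satisfies $\|h\|\le2\sqrt P$.

Every diagonal block of $N$ equals $\frac1n\sum_z(\alpha'_z)^*\alpha_z$. Together these blocks contribute $\sum_z\alpha_z\hat\Sigma(\alpha'_z)^*$. This differs from $\sum_z\alpha_z(\alpha'_z)^*$ by at most $\|\hat\Sigma-I\|\sum_z\|\alpha_z\|\le\sqrt{nP}\|\hat\Sigma-I\|$.

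The rest of $N$ has operator norm at most $2$ and Frobenius norm at most $\sqrt P$. Apply (4) to its symmetrized real and imaginary parts. Finally, the real and imaginary parts of $h^\top w$ are $\sigma^2\|h\|^2$-sub-Gaussian by the tower property. Adding the four tail bounds proves the claim. ∎

### D. Transfer Functions of the Chain

For $u\in\mathbb R^d$ let

$$h_u(z)=u^\top(zI-J_\lambda)^{-1}e_d=\sum_{j=1}^du_{d+1-j}\,\zeta^j,\qquad\zeta=\frac1{z-\lambda}.$$

For $\lambda<1$, these functions have the Laguerre basis

$$\ell_j(z)=\frac{\sqrt{1-\lambda^2}}{z-\lambda}\Big(\frac{1-\lambda z}{z-\lambda}\Big)^j=\sqrt{1-\lambda^2}\;\zeta\big((1-\lambda^2)\zeta-\lambda\big)^j,\qquad0\le j<d. \tag{5}$$

This basis is orthonormal on $\mathbb T$, where $|\ell_j|^2\le R_\lambda:=(1+\lambda)/(1-\lambda)$. The absolute values of the coefficients of $\ell_j$ in $\zeta$ sum to $\sqrt{1-\lambda^2}\,\kappa^j$.

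**Lemma 4.** *There is $c_\lambda>0$ such that*

$$\int_{\mathbb T}\psi(|h_u|^2)\le\mu\le\frac{c_\lambda}d\quad\Longrightarrow\quad\|u\|^2\le H\mu.$$

*Here $H=2d\kappa^{2d}$ if $\lambda<1$, and $H$ is a universal constant if $\lambda=1$.*

*Proof for $\lambda<1$.* Write $h_u=\sum_ja_j\ell_j$ and $E=\int_{\mathbb T}|h_u|^2=\sum_ja_j^2$. Then $|h_u|^2\le dR_\lambda E$ on $\mathbb T$, so $\mu\ge E/(1+dR_\lambda E)$. With $c_\lambda=1/(2R_\lambda)$ this gives $E\le2\mu$. Finally, $\|u\|\le\sum_j|a_j|\kappa^j\le\kappa^d\sqrt{dE}$.

*Proof for $\lambda=1$.* Take $c_1=1/8$ and assume $u\ne0$. Since $\min(s,1)\le2\psi(s)$, we have $\int_{\mathbb T}\min(|h_u|^2,1)\le2\mu$. In particular, $U=\{z\in\mathbb T:|h_u|>1\}$ has measure at most $2\mu\le1/4$.

**Step 1: the integral of $\log^+|h_u|$.** The functions $\log|z-a|$, $a\in\mathbb C$, have uniformly bounded mean oscillation on $\mathbb T$. Indeed, up to a constant each equals $\operatorname{Re}\log(1-a'z)$ with $|a'|\le1$. It is therefore the conjugate of a function bounded by $\pi/2$, and conjugation maps $L^\infty$ boundedly into BMO [21, Chapter VI].

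Up to a constant, $\varphi=\log|h_u|$ is a signed sum of at most $2d$ such functions. Its mean oscillation on any arc is thus at most $\beta=Cd$.

Consider the maximal dyadic arcs in which $U$ has density above $1/4$. They are disjoint, cover $U$ up to a null set, and have total measure at most $8\mu$. None is the whole circle, so maximality implies that $U$ has density at most $1/2$ in each. On such an arc $\varphi\le0$ on at least half the measure. The mean of $\varphi$ there is consequently at most $2\beta$, and the mean of $\varphi^+$ is at most $3\beta$. Hence

$$\Lambda:=\int_{\mathbb T}\log^+|h_u|\le24\beta\mu\le C.$$

**Step 2: a bound off the circle.** Let $|z_0|\ne1$. Then $\log|h_u(z_0)|$ is at most the Poisson integral of $\varphi$. Inside the disc this holds because $h_u$ is a polynomial divided by $(1-z)^d$, and $\log|1-z|$ equals its own Poisson integral. Outside the disc the same argument applies in the variable $1/z$.

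The Poisson kernel is at most $k_0=(|z_0|+1)/\big||z_0|-1\big|$. Split $\varphi=\frac12\log\min(|h_u|^2,1)+\log^+|h_u|$ and apply Jensen's inequality to the first part. This gives

$$|h_u(z_0)|\le\sqrt{2\mu k_0}\,e^{\Lambda k_0}\le\sqrt{2\mu}\,e^{(\Lambda+1)k_0}.$$

Change variables to $s=(z_0+1)/(z_0-1)$. Then $\zeta=(s-1)/2$, so $h_u$ becomes a polynomial $F(s)$. For $|s|\le5$,

$$k_0=\frac{(|s+1|+|s-1|)^2}{4|\operatorname{Re}s|}\le\frac{36}{|\operatorname{Re}s|}.$$

**Step 3: the maximum principle.** On the square $|\operatorname{Re}s|+|\operatorname{Im}s|\le5$, away from the vertices $\pm5i$, let

$$V(s)=\frac1{5+is}+\frac1{5-is}.$$

Both terms have nonnegative real part. On the boundary, one of them has real part $1/(2|\operatorname{Re}s|)$.

The function $F(s)e^{-72(\Lambda+1)V(s)}$ is therefore bounded and holomorphic inside the square. By Step 2, its modulus is at most $\sqrt{2\mu}$ on the boundary, except possibly at $\pm5i$. The maximum principle for bounded functions allows finitely many exceptional boundary points, so the same bound holds inside.

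The circle $|s-1|=2$ lies inside the square, and $|V|\le2/3$ on it. This circle is $|\zeta|=1$, so Parseval's identity gives $\|u\|\le\sqrt{2\mu}\,e^{48(\Lambda+1)}$. ∎

## VII. High Probability Bound on the Success Event

**Lemma 5.** *If $n\ge6K$, then $\mathbb P(\mathcal E_\phi)\ge1-\delta/T$ for every admissible $\phi$.*

*Proof.* The vector $(p_z,c_z)$ is the normalization of $(y_z(\theta),1)\in\mathbb R^{2r+3}$, which is affine in $\theta$ and never zero. Apply Lemma 2 with $\eta=1/(nd)$ to obtain $\Theta_0$. Also take an $\eta$-net of unit vectors $v$, of size at most $(3/\eta)^d$. Since $d\le n$, the number of pairs $(\theta_0,v_0)$ is at most $e^{Cd\log T}$.

Passing to a representative changes each $m_z$ by at most $2\eta$. So $P(\theta)\le K$ implies $P(\theta_0)\le K+2\eta n\le2K$. For such $\theta_0$, the three forms in (E1) and (E2) satisfy the hypotheses of Lemma 3(b) with $P=2K$.

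Take $s=C_1D$, with $C_1$ large enough for the union bound. Choosing $C_0$ large relative to $C_1$ ensures $s\le n$ and $C\sigma^2\sqrt{s/n}\le1$. By Lemma 3, with probability at least $1-\delta/(2T)$, we have $\|\hat\Sigma-I\|\le1$, and all three forms at all these representatives have modulus at most

$$C\sigma^2(\sqrt{Ks}+s)\le K/4.$$

Now pass from $(\theta_0,v_0)$ to $(\theta,v)$. Each argument of each form moves by at most $3\eta$ at every frequency. Since $\|\bar w_z\bar w_z^*-I\|\le\|\bar w_z\|^2$, the form changes by at most

$$6\eta\sum_z\|\bar w_z\|^2=6\eta n(\operatorname{tr}\hat\Sigma+1)\le18\le K/4.$$

This proves (E1) and (E2).

Finally, a net argument for sub-Gaussian vectors gives $\|w_0\|,\|w_n\|\le C\sigma\sqrt s\le\sqrt K/2$ with probability at least $1-\delta/(2T)$. This proves (E3). ∎

## VIII. Assembling the Error Bounds

### A. Proof of Theorem 1

Work on $\mathcal E_\phi$. Take $u\in\mathbb R^{3d}$, and let $f$ and $\theta=(u,q)$ be as in Lemma 1. Suppose $P(\theta)\ge K$. By continuity there is $\tau\in(0,1]$ with $P(\tau\theta)=K$. We have $|\hat f_z|\ge|p_z(\tau\theta)\bar w_z|$, so Parseval's identity and (E1) give

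$$P(\theta)\ge K\quad\Longrightarrow\quad\|f\|^2\ge\sum_z|p_z(\tau\theta)\bar w_z|^2\ge K/2. \tag{6}$$

Apply (6) to directions $(u,0,0)$ with $u\in\mathbb R^d$. If $\sum_{t<n}(u^\top x_t)^2<K/2$, then

$$\frac1n\sum_{z\in Z}\psi\big(\|u^\top(zI-A)^{-1}B\|^2\big)\le\frac{P(\theta)}n<\frac Kn. \tag{7}$$

By Lemma 5, Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the event $\mathcal E_\phi$ holds for all but a fraction $1/T$ of the angles $\phi$. Average (7) over $\phi$, using $\psi\le1$ on the exceptional angles. The left side becomes the integral over $\mathbb T$, which is therefore at most $K/n+1/T\le2K/n$. ∎

### B. Proof of Theorem 2

Work on $\mathcal E_\phi$ for one admissible $\phi$. Fix a nonzero $u\in\mathbb R^{3d}$ and a unit vector $v$, and let $f,\theta$ be as in Lemma 1.

**Lower bound on $S$.** We have $\|y_z\|\ge\|u(z)\|/L$. Also $\|u(z)\|^2\le3\|u\|^2$ and $\sum_z\|u(z)\|^2=n\|u\|^2$. Hence

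$$P(\theta)\ge\frac{n\|u\|^2}{L^2+3\|u\|^2}.$$

As $\theta$ is scaled up, the right side tends to $n/3>K$. We may therefore rescale $(\theta,f)$ so that $P(\theta)=K$. The last display and (6) then yield

$$\|u\|^2\le\frac{2KL^2}n,\qquad\|u(z)\|\le L,\qquad\|f\|^2\ge\frac K2. \tag{8}$$

Since $\|f\|^2=n\,u^\top Su$ and the direction of $u$ was arbitrary,

$$S\succeq\frac{I}{4L^2}. \tag{9}$$

**Correlation with $s_t$.** Let $\tilde s_t$ be $s_t$ from (3), with $w_n$ replaced by $e^{i\phi}w_0$. This changes only the term $t=n-1$, so (E3) gives

$$\Big|\sum_{t<n}f_t\,v^\top s_t-\sum_{t<n}f_t\,\overline{v^\top\tilde s_t}\Big|\le L\sqrt K\,\|f\|.$$

The transform of $v^\top\tilde s_t$ is exactly $L\gamma_z\bar w_z$. Using $1=c_z^2+m_z$ and $c_z\hat f_z=p_z\bar w_z$, Parseval's identity gives

$$\sum_{t<n}f_t\,\overline{v^\top\tilde s_t}=L\sum_z(1-m_z)\,y_z\gamma_z^*+L\,\Delta(p,c\gamma)+L\sum_z\hat f_z\,\overline{m_z\gamma_z\bar w_z}. \tag{10}$$

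In the first term the resolvent cancels at each frequency:

$$L\,y_z\gamma_z^*=u(z)^\top(zI-A)^{-1}(I-\bar zA)v=\bar z\,u(z)^\top v.$$

These quantities sum to $n\,u_1^\top v$, and by (8) each has modulus at most $L$. The first term of (10) is therefore within $LK$ of $n\,u_1^\top v$.

By (E2), the second term has modulus at most $LK/2$. Also by (E2), $\sum_z|m_z\gamma_z\bar w_z|^2\le\sum_zm_z^2+K/2\le3K/2$. By Cauchy–Schwarz, the third term has modulus at most $L\sqrt{3K/2}\,\|f\|$.

Adding these bounds, and using $K\le\sqrt{2K}\|f\|$ from (8),

$$\Big|\sum_{t<n}f_t\,v^\top s_t-n\,u_1^\top v\Big|\le5L\sqrt K\,\|f\|.$$

**Conclusion.** By (3), the last inequality reads

$$|u^\top(SQ^\top-\Pi)v|\le5L\sqrt{K/n}\,\|S^{1/2}u\|.$$

It is homogeneous in $u$, so it holds for all $u$. Substituting $u=S^{-1}u'$ and using (9) gives

$$\|Q^\top-S^{-1}\Pi\|\le10L^2\sqrt{K/n}.$$

The first block of $Q-\Pi^\top S^{-1}$ is $\hat A-A$, and Lemma 5 supplies the probability. ∎

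### C. Proof of Theorem 3

In this subsection constants may depend on $(b,\varepsilon,\lambda)$.

**Reliability of Algorithm 2.** Let $X$ have rows $\tilde x_t^\top$, $t<T$, and let $w=(w_t)_{t<T}$. For any $A$, the least-squares error is $e_dw^\top XG^{-1}$. The self-normalized bound [20, Theorem 1], applied to predictable regressors and standard Gaussian noise, states that with probability at least $11/12$,

$$w^\top X(I+G)^{-1}X^\top w\le\log\det(I+G)+2\log12.$$

If the algorithm does not abstain, then $G\succeq I$, so $G^{-1}\preceq2(I+G)^{-1}$. On the event above, its squared error is then at most $(2\log\det(I+G)+10)/\lambda_{\min}(G)\le\varepsilon^2$. This proves condition 1 of Definition 1.

**Upper bounds.** Let $A=J_\lambda$. The process $\tilde x_t$ has the form (1), with dimension $d+1$ and noise $(w_t,g_{t+1})$. Its transfer function in the direction $(u,u')\in\mathbb R^d\times\mathbb R$ is

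$$a(z)=\big(h_u(z),\ (b\,h_u(z)+u')/z\big).$$

On $\mathbb T$ we have $|h_u|\le\|a\|$ and $(u')^2\le(1+b^2)\|a\|^2$.

Apply Theorem 1 with $\delta=1/12$, and set $\mu=2K/n$. If $T\ge Cd^2\log T$, then $\mu\le\min(c_\lambda/d,1/3)$. On the event of Theorem 1, the inequality $\|X(u,u')\|^2<K/2$ implies $\int_{\mathbb T}\psi(\|a\|^2)\le\mu$. This gives $\|u\|^2\le H\mu$ by Lemma 4, and also $(u')^2\le2(1+b^2)\mu$. By homogeneity,

$$\lambda_{\min}(G)\ge\frac{K}{2\mu(H+2+2b^2)}\gtrsim\frac TH.$$

For $t<T$, the entries of $J_\lambda^te_d$ are at most $T^{d-1}$, so $\mathbb E\operatorname{tr}G\lesssim dT^{2d}$. By Markov's inequality, $\log\det(I+G)\lesssim d^2\log T$ with probability at least $11/12$.

On these two events the algorithm does not abstain once $T\ge CHd^2\log T$. Together with the reliability event, this proves condition 2. The requirement on $T$ holds for $T\ge Cd^2\log d$ when $\lambda=1$, and for $T\ge Cd^4\kappa^{2d}$ when $\lambda<1$.

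**A two-point inequality.** We use the change-of-measure argument of [8]. For a unit vector $u$, let $J'=J_\lambda+3\varepsilon e_du^\top$ and

$$\Gamma(u)=\sum_{t<T}(u^\top J_\lambda^te_d)^2.$$

The two systems differ only in the row that receives noise. The Kullback–Leibler divergence between the trajectory laws is

$$\mathrm{KL}(\mathbb P_{J_\lambda}\|\mathbb P_{J'})=\frac{9\varepsilon^2}2\sum_{t<T}\mathbb E_{J_\lambda}(u^\top x_t)^2\le\frac{9\varepsilon^2}2(1+b^2)\,T\,\Gamma(u).$$

A procedure that learns $J_\lambda$ returns a point within $\varepsilon$ of $J_\lambda$ with probability at least $3/4$ under $J_\lambda$, and at most $1/4$ under $J'$. By Pinsker's inequality the divergence is at least $1/2$. Hence

$$T\,\Gamma(u)\gtrsim1\qquad\text{for every unit vector }u. \tag{11}$$

**Lower bound for $\lambda<1$.** Choose $u$ so that $h_u$ is proportional to $\ell_{d-1}$. By (5), the coefficient vector of $\ell_{d-1}$ has squared Euclidean norm at least $(1-\lambda^2)\kappa^{2d-2}/d$. Parseval's identity gives

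$$\Gamma(u)\le\int_{\mathbb T}|h_u|^2\lesssim d\kappa^{-2d},$$

and (11) yields $T\gtrsim\kappa^{2d}/d$.

Moreover, $\det(zI-J')=(z-\lambda)^d(1-3\varepsilon h_u(z))$, and $|h_u|\lesssim\sqrt d\,\kappa^{-d}$ on $|z|\ge1$. So $J'$ is stable for large $d$.

**Lower bound for $\lambda=1$.** Here $u^\top J_1^te_d=\sum_{j<d}u_{d-j}\binom tj$. Let

$$k=d-1,\qquad N=\Big\lfloor\frac{d^2}{20\log d}\Big\rfloor,\qquad x=\frac{k^2}N.$$

For large $d$ we have $N\ge100k$ and $10\log d\le x\le k/100$. Suppose $T\le N$.

The discrete Chebyshev polynomial

$$Q_k(t)=\sum_{j=0}^k(-1)^j\frac{\binom kj\binom{k+j}j}{\binom Nj}\binom tj$$

has the following squared norm [22, Section 9.5, with $\alpha=\beta=0$]:

$$\sum_{t=0}^NQ_k(t)^2=\frac{(N+k+1)!\,(N-k)!}{(2k+1)\,(N!)^2}.$$

This is at most $(N+1)\big(1+\frac k{N-k}\big)^k\le(N+1)e^{1.02x}$.

For $j=\lfloor x\rfloor$, the coefficient of $\binom tj$ in $Q_k$ has modulus at least

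$$\frac{(k-j)^{2j}}{j!\,N^j}\ge\frac{(0.98x)^j}{j!}\ge e^{0.9x},$$

where the last step holds for large $d$ by Stirling's formula. Let $u$ be the normalized vector of these coefficients. Then

$$T\,\Gamma(u)\le N(N+1)e^{1.02x-1.8x}\le d^4e^{-x/2}\le1/d.$$

For large $d$ this contradicts (11). Hence $T_\star>N$. ∎
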